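# A Two-Threshold Proof of the Sample Complexity of Relative Scoring Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors are often compared by their recall at a common false positive rate. Ye, Chen and Zheng (2021) call this difference in recall the *relative scoring bias*, and their main theorem bounds the number of validation samples needed to estimate it. Their proof rests on Massart's sharp uniform bound for empirical distribution functions. In this paper, we give a short proof that needs no uniform convergence: it counts samples at two deterministic thresholds per detector and uses monotonicity. The printed theorem divides by two Lipschitz constants where it should multiply by them, and we show that it is false as printed. We prove the corrected statement under the original hypotheses and with the original numerical constants. The same argument improves the dependence on the anomaly fraction $\alpha$ from $1/\alpha^2$ to $1/\alpha$.

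## 1 Introduction

An anomaly detector scores each input and raises an alarm when the score exceeds a threshold. The threshold is usually calibrated on normal data to meet a target false positive rate (FPR). The detector is then judged by its true positive rate (TPR, or recall) on abnormal data. Both stages use finite samples, so the measured recall has two sources of error.

Ye et al. [2021] study these errors in order to compare detectors trained with and without labeled anomalies. Their Theorem 3 gives a validation set size at which the measured difference in recall is within $\epsilon$ of the true one with probability $1-\delta$. The main obstacle is that recall is measured at a *random* threshold. They handle it by controlling the empirical distribution functions at all thresholds and the empirical quantiles at all levels.

In this paper, we show that two thresholds are enough. With high probability, the random threshold lies between two fixed ones. The measured recall then lies between the recalls measured at those two, and these are ordinary binomial proportions. Our contributions are:

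- We prove the sample complexity theorem from first principles (Theorem 1 and Appendix A). The only probabilistic estimate is the binomial tail bound, whose short proof is included.
- We obtain a smaller sufficient sample size from the same argument.
- We show that the printed statement needs a correction, and that the corrected dependence on the Lipschitz constants has the right order (Proposition 3). We also give two regimes in which the printed formula remains valid (Corollary 2).

## 2 Related Work

**PAC guarantees for anomaly detection.** Liu et al. [2018] guarantee a detection rate from a clean sample and an unlabeled mixture. Their tool is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the sharp constant of Massart [1990]. Ye et al. [2021] import the bound of Liu et al., invert the DKW inequality to control quantiles, and join the two estimates by Lipschitz continuity. We use neither that bound nor the DKW inequality. We do borrow from Liu et al. the device of giving each of two independent samples confidence $\sqrt{1-\delta}$.

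**Estimation of ROC curves.** Recall at a fixed FPR is one point of a receiver operating characteristic (ROC) curve. Hilgers [1991] constructs distribution-free confidence rectangles for such points. The shortest related argument we know is that of Hajek and Kang [2022, Lemma 1 and Proposition 2], who place the whole empirical ROC curve between two shifted copies of the true curve. Their argument also takes Massart's theorem as given. Our inequality (A.4) is a one-point form of their enclosure, proved without that theorem.

**Sample quantiles.** Trapping a sample quantile with two binomial tail bounds [Hoeffding, 1963] is classical; see Serfling [1980, Section 2.3.2]. We claim no novelty for that step. Our point is that the same two thresholds also serve for the abnormal sample, so that the whole theorem, constants included, follows by counting.

## 3 Problem Formulation

We use the setting of Ye et al. [2021]. An instance $x$ has label $y=0$ (normal) or $y=1$ (abnormal). Two real-valued scoring functions $s,s'$ are fixed before the validation set is drawn, and the target FPR is $1-q$ with $0<q<1$.

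The labeled validation set has $n_0=(1-\alpha)n$ i.i.d. normal instances and, independently, $n_1=\alpha n$ i.i.d. abnormal instances, where $0<\alpha<1$. For a sample from a mixture, this is the situation after conditioning on the labels, with $\alpha$ the abnormal fraction of the sample. Both scoring functions are evaluated on the same instances.

### 3.1 Setting the Threshold

Let $F_0,F_a$ be the cumulative distribution functions (CDFs) of $s(x)$ on normal and abnormal data, and let $\hat F_0,\hat F_a$ be their empirical versions. Primes denote the same objects for $s'$. We write $F(t-)$ for a left limit and $F^{-1}(p)=\inf\{t:F(t)\ge p\}$ for the quantile function. Thus

$$F\big(F^{-1}(p)-\big)\le p\le F\big(F^{-1}(p)\big)\qquad(0<p<1).\tag{3.1}$$

For $p\le0$ and $p\ge1$, define $F^{-1}(p)$ to be its limit at $0$ and at $1$, respectively. These limits are the endpoints of the support, and the extension preserves any Lipschitz constant.

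The ideal threshold is $\tau=F_0^{-1}(q)$ and the empirical threshold is $\hat\tau=\sup\{t:\hat F_0(t)\le q\}$. By right-continuity,

$$\hat F_0(\hat\tau-)\le q\le\hat F_0(\hat\tau).\tag{3.2}$$

Ye et al. write a maximum for this supremum in their algorithm, and use $\hat F_0^{-1}(q)$ in their proof. The latter also satisfies (3.2), and all our results hold for both choices.

### 3.2 Scoring Bias

The true and measured recalls of $s$ are $1-F_a(\tau)$ and $1-\hat F_a(\hat\tau)$. The relative scoring bias and its empirical counterpart are therefore

$$\xi=F_a(\tau)-F'_a(\tau'),\qquad\hat\xi=\hat F_a(\hat\tau)-\hat F'_a(\hat\tau').$$

## 4 Finite Sample Analysis

We first state the guarantee, and then use an example to explain the one change from the printed version.

### 4.1 Finite Sample Guarantee

**Notations.** Fix $\epsilon>0$ and $0<\delta<1$, and put $\beta=1-\sqrt{1-\delta}$. Logarithms are natural.

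**Theorem 1.** *Let $F_a,F'_a,F_0^{-1},{F'_0}^{-1}$ have Lipschitz constants $\ell_a,\ell'_a,\ell_0^-,{\ell'_0}^-$, and put $L=\ell_a\ell_0^-$ and $L'=\ell'_a{\ell'_0}^-$. Then $|\hat\xi-\xi|\le\epsilon$ with probability at least $1-\delta$ whenever*

$$n\ge\frac8{\epsilon^2}\left(\log\frac2\beta\cdot\Big(\frac{2-\alpha}{\alpha}\Big)^2+\log\frac2\delta\cdot\frac{L^2+L'^2}{1-\alpha}\right).\tag{4.1}$$

*In fact, the following weaker condition suffices:*

$$n\ge\frac2{\epsilon^2}\,\log\frac4\beta\cdot\left(\frac2\alpha+\frac{L^2+L'^2}{1-\alpha}\right).\tag{4.2}$$

The proof is in Appendix A. It uses the Lipschitz hypothesis in a single deterministic step, and only for $F_a\circ F_0^{-1}$ and $F'_a\circ{F'_0}^{-1}$ near $q$.

**Relation to the printed statement.** Theorem 3 of Ye et al. has condition (4.1) with the quotients $\ell_a/\ell_0^-$ and $\ell'_a/{\ell'_0}^-$ in place of the products $L$ and $L'$. We call this the *printed condition*.

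The quotients come from a slip in their Appendix B. To estimate a quantile within $\epsilon_2$, their argument requires $n_0\ge(\ell_0^-)^2\log(2/\delta)/(2\epsilon_2^2)$, but the factor $(\ell_0^-)^2$ is written in the denominator.

If $\ell_0^-$ and ${\ell'_0}^-$ are read as lower bounds on the slopes of $F_0$ and $F'_0$, that is, as reciprocals of the Lipschitz constants, then the printed condition is exactly (4.1). Under the literal reading, it remains valid in the following cases.

**Corollary 2.** *Under the hypotheses of Theorem 1, the printed condition suffices if either* (i) *$\ell_0^-,{\ell'_0}^-\le1$, or* (ii) *$L^2+L'^2\le6(1-\alpha)^2/\alpha^2$.*

The proof is in Appendix B. Case (ii) covers any fixed pair of detectors satisfying the hypotheses, once anomalies are rare enough.

### 4.2 Case Study

**Synthetic distributions.** Let $M\ge1$, and let $s,s'$ be the two coordinates of $x\in\mathbb R^2$. Given the label, they are uniform on the following intervals.

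| Score | Normal data | Abnormal data |
|---|---|---|
| $s$ | $[-qM,\,(1-q)M]$ | $[-\frac12,\frac12]$ |
| $s'$ | $[0,1]$ | $[2,3]$ |

The least Lipschitz constants are $\ell_0^-=M$ and $\ell_a=\ell'_a={\ell'_0}^-=1$, so $L=M$.

**Proposition 3.** *For these distributions, there is a constant $C_q$ depending only on $q$ such that*

$$\mathbb P\Big[\,|\hat\xi-\xi|<\tfrac12\,\Big]\le\frac{\min\{n_0,\ C_q\sqrt{n_0}\}}{M}.$$

The proof is in Appendix C.

**Failure of the printed condition.** Fix $\epsilon<1/2$, any $\delta$, and a rational $\alpha$. Both quotients are at most $1$, so a single $n$ satisfies the printed condition for every $M\ge1$. With this $n$, the probability that $|\hat\xi-\xi|\le\epsilon$ tends to $0$ as $M\to\infty$. The literal statement is therefore false.

Moreover, success with probability $1-\delta$ forces $n_0\ge(1-\delta)^2L^2/C_q^2$. The quadratic dependence on $L$ in Theorem 1 cannot be reduced.

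## 5 Conclusions and Future Work

The sample complexity of the relative scoring bias follows from binomial counts at two thresholds per detector. This removes the need for uniform convergence, corrects the role of the Lipschitz constants, and improves the dependence on $\alpha$. The proof adds the errors of the two detectors, although these errors may partly cancel when the detectors are similar. A bound that captures this cancellation would be a useful next step.

## A Proof of Theorem 1

We use Hoeffding's binomial bound. If $\hat p$ is the mean of $m$ independent Bernoulli($p$) variables and $h>0$, then

$$\mathbb P[\hat p\ge p+h]\le e^{-2mh^2},\qquad\mathbb P[\hat p\le p-h]\le e^{-2mh^2}.\tag{A.1}$$

For completeness, here is the standard argument. The function $\psi(\theta)=\log(1-p+pe^\theta)$ has $\psi(0)=0$, $\psi'(0)=p$ and $\psi''=\psi'(1-\psi')\le\frac14$, so $\psi(4h)\le4hp+2h^2$. Markov's inequality for $e^{4hm\hat p}$ bounds the first probability by $e^{m(\psi(4h)-4h(p+h))}\le e^{-2mh^2}$. The second bound is the first applied to $1-\hat p$.

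*Proof of Theorem 1.* Define the deterministic quantities

$$h_i=\sqrt{\frac{\log(4/\beta)}{2n_i}}\quad(i=0,1),\qquad u=F_0^{-1}(q-h_0),\qquad v=F_0^{-1}(q+h_0).$$

By (3.1) and (A.1), each of the following four inequalities fails with probability at most $\beta/4$:

$$\hat F_0(u-)<q,\qquad\hat F_0(v)>q,\tag{A.2}$$

$$\hat F_a(u)>F_a(u)-h_1,\qquad\hat F_a(v)<F_a(v)+h_1.\tag{A.3}$$

(If $q-h_0\le0$, then $\hat F_0(u-)=0$ almost surely. If $q+h_0\ge1$, then $\hat F_0(v)=1$ almost surely.)

By a union bound, (A.2) holds for both $s$ and $s'$ with probability at least $1-\beta$, and so does (A.3). The normal and abnormal samples are independent, so all eight inequalities hold with probability at least $(1-\beta)^2=1-\delta$. Suppose they do.

Comparing (A.2) with (3.2) gives $u\le\hat\tau\le v$. Since $\hat F_a$ is nondecreasing,

$$F_a(u)-h_1<\hat F_a(u)\le\hat F_a(\hat\tau)\le\hat F_a(v)<F_a(v)+h_1.\tag{A.4}$$

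As $F_a\circ F_0^{-1}$ is $L$-Lipschitz, both ends of this chain are within $Lh_0+h_1$ of $F_a(\tau)$. The same holds for $s'$ with $L'$. By Cauchy–Schwarz and (4.2),

$$|\hat\xi-\xi|^2\le(h_1+h_1+Lh_0+L'h_0)^2\le4\big(2h_1^2+(L^2+L'^2)h_0^2\big)=\frac2n\log\frac4\beta\cdot\left(\frac2\alpha+\frac{L^2+L'^2}{1-\alpha}\right)\le\epsilon^2.$$

Finally, (4.1) implies (4.2) term by term. Indeed, $\frac1\alpha\le\big(\frac{2-\alpha}{\alpha}\big)^2$, and $\frac\delta2\le\beta\le1$ gives $\log\frac4\beta\le2\log\frac2\beta$ and $\log\frac4\beta\le\log\frac8\delta\le3\log\frac2\delta$. ∎

## B Proof of Corollary 2

In case (i), each product is at most the corresponding quotient, so the printed condition implies (4.1).

In case (ii), use $\log\frac4\beta\le2\log\frac2\beta$ to bound the right side of (4.2) by

$$\frac4{\epsilon^2}\log\frac2\beta\cdot\left(\frac2\alpha+\frac{6(1-\alpha)}{\alpha^2}\right)=\frac8{\epsilon^2}\log\frac2\beta\cdot\frac{3-2\alpha}{\alpha^2}.$$

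Since $3-2\alpha\le(2-\alpha)^2$, this is at most the first term of the printed condition. ∎

## C Proof of Proposition 3

Here $\tau=0$ and $\tau',\hat\tau'\in[0,1]$. Hence $\xi=\frac12$ and, almost surely, $\hat\xi=\hat F_a(\hat\tau)$. If $\hat\tau\notin[-\frac12,\frac12]$, then $\hat\xi\in\{0,1\}$ and $|\hat\xi-\xi|=\frac12$. It therefore suffices to bound $\mathbb P[|\hat\tau|\le\frac12]$.

The threshold $\hat\tau$ is one of the $n_0$ normal scores, and each of these lies in $[-\frac12,\frac12]$ with probability at most $1/M$. This gives the bound $n_0/M$, which already refutes the printed condition.

For the second bound, write $\hat\tau=M(U_{(k)}-q)$, where $U_{(k)}$ is the $k$-th smallest of $n_0$ independent uniform variables on $[0,1]$ and $|k-qn_0|\le1$. The density of $U_{(k)}$ is

$$n_0\binom{n_0-1}{k-1}t^{k-1}(1-t)^{n_0-k}.$$

For $n_0\ge2$ it is largest at $t=(k-1)/(n_0-1)$, which tends to $q\in(0,1)$. By Stirling's formula, the maximum is asymptotic to $\sqrt{n_0/(2\pi q(1-q))}$, and hence is at most $C_q\sqrt{n_0}$ for all $n_0$. The event $|\hat\tau|\le\frac12$ confines $U_{(k)}$ to an interval of length $1/M$, so its probability is at most $C_q\sqrt{n_0}/M$. ∎
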